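# Moving the nodes of a Cartesian grid attains the convergence rates of adaptive refinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational $r$-adaptivity minimises the energy of an elliptic problem over the node positions of a mesh with fixed connectivity. We show that fixing the connectivity does not reduce the algebraic rate of convergence, in any dimension and for any polynomial degree. Given a bisection mesh of the cube with $N$ elements and $m$ levels, the nodes of a uniform grid with $2^{C\sqrt m}N$ elements can be moved, without tangling, so that its finite element space reproduces that of the bisection mesh in $H^1_0$, up to an error exponentially small in $m$. Consequently, if the gradient of the solution lies in $L^q$ for some $q>2$ and adaptive refinement converges like $N^{-s}$, then the energy minimisers over node positions converge like $N^{-s+o(1)}$. The integrability condition holds for Dirichlet diffusion-reaction problems with bounded measurable coefficients and square-integrable sources. Without it, half of the rate can be lost in dimension two.

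## 1. Introduction

Nonlinear discretisations of partial differential equations (PDEs) optimise the basis functions together with their coefficients. Magueresse and Badia [1] developed a convergence framework for such methods and applied it to free-knot splines [2]. Their nonlinear Céa lemma bounds the error by an optimisation term plus the distance from the solution to the nonlinear space. They require of a useful space that this distance decay at least as fast, in the number of parameters, as the error of classical schemes. They also single out $r$-adaptivity, the relocation of mesh nodes, as the classical technique closest to their setting. This work asks whether $r$-adaptivity meets their requirement when the competitor is adaptive refinement.

The competitor is well understood. Adaptive bisection algorithms converge at the best rate that bisection meshes allow, up to data oscillation [3, 4, 5], and this rate is nearly characterised by Besov regularity [6, 7]. In one dimension, relocation reaches every partition with a given number of cells, so the theory of free-knot splines answers the question [8].

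In higher dimensions, relocation cannot change which nodes are neighbours, and the demands of different singularities compete. Error estimates for moving meshes typically assume that the mesh satisfies equidistribution and alignment conditions [9, 10]. Isolated corner singularities can be treated by explicit grading [11]. Direct optimisation of the nodes goes back at least to [12] and remains active [13, 14]. In particular, Herbert [14] proves convergence of a descent method towards stationarity, without a rate in the number of nodes. In practice, relocation is often supplemented by refinement [15]. To our knowledge, no general comparison between the rates of the two approaches is available in any dimension $d\ge2$.

Our construction borrows ideas from other fields. Laying out the parts of a graph recursively, with channels left for their connections, is due to Leiserson [16] and Valiant [17]. Nested cycles are the standard obstruction to small planar layouts [18]. We use a randomly shifted dissection as in [19], and the weight-independent bound on scaled projections of Stewart and Todd [20, 21]. A related geometric question is Guth's sponge problem on expanding embeddings [22], for which a proof by Chambers is reported in [23]. We do not use it. An expanding map would control the diameters of the elements, but would neither keep straight simplices from inverting nor bound their interpolation error in the energy norm.

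### Contributions

Let $E_N^h(u)$ be the best $H^1_0$ error on bisection meshes with at most $N$ elements. Let $E^r_n(u)$ be the best error obtained by moving the nodes of the triangulated $n\times\dots\times n$ grid, with the same polynomial degree. We prove that, for all $q>2$ and $b>0$,
$$E_n^r(u)\le C\,E_N^h(u)+CN^{-b}\|\nabla u\|_{L^q}\qquad\text{whenever}\quad n^d\ge N\exp\big(C\sqrt{\log N}\big).$$
The constant does not depend on $u$, and nothing is assumed about the number or the geometry of the singularities. The relocated meshes are conforming and consist of straight simplices with polynomially bounded aspect ratios.

This estimate (Theorem 2) follows from an emulation result for entire finite element spaces (Theorem 1). It yields a nonlinear Céa lemma with the adaptive rate (Corollary 1). We also show that the hypothesis $q>2$ cannot be dropped, and that emulation must carry an overhead growing with the depth of the mesh (Proposition 1).

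These results concern approximation power and global energy minimisers. We do not claim that gradient descent from the uniform grid finds the meshes that we construct.

## 2. Abstract setting

### 2.1. Continuous problem

Let $d\ge2$, $\Omega=(0,1)^d$ and $U=H^1_0(\Omega)$, with norm $\|v\|_U=\|\nabla v\|_{L^2}$. Given a symmetric, continuous and coercive bilinear form $a$ and $f\in U^*$, let $u^\star$ minimise
$$\mathcal J(v)\doteq\tfrac12a(v,v)-\langle f,v\rangle$$
over $U$. Then $\mathcal J(v)-\mathcal J(u^\star)=\frac12\|v-u^\star\|_a^2$, where $\|v\|_a^2\doteq a(v,v)$.

**Example.** Take $a(u,v)=\int_\Omega \boldsymbol K\nabla u\cdot\nabla v+c\,uv$, with $\boldsymbol K$ bounded, measurable, symmetric and uniformly positive definite, $0\le c\in L^\infty$ and $f\in L^2$. Then $\nabla u^\star\in L^q(\Omega)$ for some $q>2$ [24, 25]. Problems on bi-Lipschitz images of the cube take this form after pull-back.

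**Notations.** We write $|\cdot|$ for Euclidean and operator norms. A homeomorphism between two axis-parallel boxes is *face-preserving* if it maps each face onto the corresponding face. The degree $p\ge1$ is fixed. For a partition $\mathcal T$ of $\overline\Omega$ into simplices, $V(\mathcal T)$ consists of the functions in $U$ that are polynomials of degree at most $p$ on each simplex.

### 2.2. Energy minimisation over node positions

Let $\mathcal G_n$ be the Kuhn triangulation of $\overline\Omega$, in which each of the $n^d$ grid cubes is split into $d!$ simplices around its main diagonal. Each simplex has an edge parallel to each coordinate axis.

The nonlinear parameter space $\mathbb X_n$ is the set of face-preserving homeomorphisms $\Psi$ of $\overline\Omega$ that are affine on every simplex of $\mathcal G_n$. Let $\mathbb X_n(\varepsilon)$ be the subset for which all simplices of $\Psi(\mathcal G_n)$ have inradius at least $\varepsilon$. We set
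$$V_\Psi\doteq V(\Psi(\mathcal G_n)),\qquad E_n^r(u)\doteq\inf_{\Psi\in\mathbb X_n}\ \inf_{w\in V_\Psi}\|u-w\|_U .$$
There are $(pn-1)^d$ linear parameters and at most $d(n+1)^d$ nonlinear ones.

### 2.3. Adaptive refinement

A *bisection partition* is obtained from $\mathcal G_1$ by finitely many newest vertex bisections [26, 27]. We allow hanging nodes, which only strengthens the competitor. Define
$$E_N^h(u)\doteq\min_{\#\mathcal T\le N}\ \min_{v\in V(\mathcal T)}\|u-v\|_U,\qquad N\ge d!.$$

After $dk$ uniform bisections, one obtains a conforming mesh $\mathcal T_k$ in which each dyadic cube of side $2^{-k}$ carries a reflected Kuhn triangulation. An element $T$ of generation $g$ has *level* $m_T\doteq\lceil g/d\rceil$. Its diameter is at most $2\sqrt d\,2^{-m_T}$, and it contains a ball of radius $c(d)2^{-m_T}$. Each of its facets lies in a hyperplane
$$\{\alpha\cdot x=c\},\qquad c\in2^{-m_T}\mathbb Z,\quad\alpha\in\mathcal A\doteq\{e_i\}\cup\{e_i\pm e_j:i<j\}.\tag{1}$$

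## 3. Algorithm

Fix a bisection partition $\mathcal T$ with $N$ elements and levels at most $m$, where $m\ge1$. We obtain the nodes by sampling a smooth map built from three pieces.

- The *unfolding* $F$ opens very thin slabs of the physical domain into wide channels. It also expands a neighbourhood of each facet of $\mathcal T$.
- The *rearrangement* $H$ uses the channels to move and resize the blocks between them, so that each block receives its share of the grid.
- The *compression* $P$ fits the result to the boundary.

### 3.1. Parameters and size function

Set
$$L\doteq\max(L_0,\lceil\sqrt m\rceil),\quad M\doteq2^L,\quad h_k\doteq4M^{-k},\quad \ell_k\doteq(2M)^{-k},\quad R\doteq M^{k_0-1}.$$
The integer $k_0=k_0(d)\geq 2$ is fixed in the proof of Lemma 4, and $L_0$ is then taken large. The slab width $\eta$ satisfies
$$e^{-M}\le\eta\le M^{-4L}.\tag{2}$$

**Convention.** We write $A\lesssim B$ if $A\le M^CB$ with $C$ depending only on $d$, and $A\approx B$ if $A\lesssim B\lesssim A$.

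Thus $L$, $8^L$ and $\log(1/\eta)$ are all $\lesssim1$. Moreover, $2^{-m}\ge M^{-L}$, and $\ell_k\le h_k\le4M^2\ell_k$ for $k\le2L$.

**Lemma 1 (Size function).** *There is a smooth $h:\mathbb R^d\to[h_{2L-2},h_{k_0}]$, equal to $h_{k_0}$ outside $[-\frac12,\frac32]^d$, such that*
$$h\le\tfrac12h_{k_0+1}2^{-m_T}\ \text{ on each }T\in\mathcal T,\qquad|\nabla h|\le R^{-1},\qquad|D^2h|\lesssim h^{-1},\qquad\int_{[-2,3]^d}h^{-d}\lesssim N.$$

*Proof.* See Appendix A.1. ∎

The *local level* is $\lambda\doteq\log_M(4/h)\in[k_0,2L-2]$. It satisfies $|\nabla\lambda|\le(Rh)^{-1}$ and $|D^2\lambda|\lesssim h^{-2}$. For a shift $s\in[1,2]^d$ to be chosen, we work in the enlarged cube $D\doteq[0,4]^d-s$.

### 3.2. Rearrangement

**Intervals and gaps.** The only interval of level $0$ is $[0,1]$. Split each level-$k$ interval into $M$ equal parts. The closed middle halves of these parts are the intervals of level $k+1$. Level-$k$ intervals have length $\ell_k$, and the components of their complement in $[0,1]$ are the *level-$k$ gaps*. These gaps lie at distance at least $\ell_{k+1}/2$ from the intervals of level $k+1$.

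Let $\mathsf C$ be the limiting Cantor set and $\Theta:[0,1]\to[0,4]$ its Cantor function. It maps the level-$k$ intervals, in order, onto the intervals of the grid $h_k\mathbb Z$, and the gaps to the grid points. We apply $\Theta$ componentwise and put
$$\tilde h(y)\doteq h(\Theta(y)-s).$$

**Cells.** A *level-$k$ cell* $\sigma$ is a product of $d$ factors, each an interval or a gap of level $k$. Let $J(\sigma)$ be the set of indices of its interval factors. The level-$k$ cells partition $[0,1]^d$. For $k\ge1$, they correspond under $\Theta$ to the faces, of all dimensions, of the grid $h_k\mathbb Z^d$ in $[0,4]^d$.

The *children* of $\sigma$ are the level-$(k+1)$ cells $\tau$ that meet $\sigma$. They satisfy $J(\tau)\subset J(\sigma)$ and $\Theta(\tau)\subset\Theta(\sigma)$. A cell may have several parents. A child is *full* if $J(\tau)=J(\sigma)$, and there are $M^{|J(\sigma)|}$ full children.

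Call $\sigma$ *active* if $J(\sigma)\ne\emptyset$ and $\inf_\sigma\tilde h<h_k$. In that case $\tilde h\le2h_k$ on $\sigma$. Children of inactive cells are inactive, as are all cells of level at least $2L-2$. Define the *demand* by $\mu(\sigma)\doteq1$ for inactive cells and, for active cells, by
$$\mu(\sigma)\doteq\max\Big\{\Big(\sum_{\tau\text{ full child}}\mu(\tau)^j\Big)^{1/j},\ \max_{\tau\text{ child}}\mu(\tau)\Big\},\qquad j=|J(\sigma)|.\tag{3}$$

The next lemma resizes the full children according to their demands.

**Lemma 2 (Moving cubes).** *Let $1\le j\le d$. To each of the $M^j$ products $Q\subset[0,1]^j$ of level-one intervals, assign $t_Q\ge0$, with $\sum_Qt_Q^j\le1$. There is a smooth family $(b^t)_{0\le t\le1}$ of diffeomorphisms of $[0,1]^j$, equal to the identity near the boundary and for $t=0$, such that:*

- *$b^1$ maps each $Q$, by a dilation and a translation, onto a cube of side between $\frac18\max(t_Q,M^{-1})$ and $\frac14$;*
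- *the first and second derivatives of $b^t(y)$ in $(t,y)$, and $(D_yb^t)^{-1}$, are $\lesssim1$.*

*Proof.* See Appendix A.2. ∎

Let $\sigma$ be an active level-$k$ cell and $J=J(\sigma)$. Apply Lemma 2 with the numbers $\mu(\tau)/\mu(\sigma)$ of its full children, and rescale to obtain a family $b^t_\sigma$ on $\prod_{i\in J}\sigma_i$.

For each gap factor of $\sigma$, take a cutoff with values in $[0,1]$ that equals $1$ on the gap and vanishes at distance $\ell_{k+1}/4$ or more from it, with derivatives of order $l\le2$ bounded by $C\ell_{k+1}^{-l}$. Let $\chi_\sigma(y_{J^c})$ be the product of these cutoffs. Set
$$B_\sigma(y)\doteq\big(b_\sigma^{\chi_\sigma(y_{J^c})}(y_J),\,y_{J^c}\big)\quad\text{if }y_J\in\prod_{i\in J}\sigma_i,$$
and $B_\sigma(y)\doteq y$ otherwise.

At a given level, maps with the same $J$ have disjoint supports. Let $A_k$ be the composition of all the $B_\sigma$ of level $k$, grouped by $J$, with smaller $|J|$ applied first. Finally,
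$$H\doteq A_0\circ A_1\circ\dots\circ A_{2L}.$$

### 3.3. Unfolding

Fix a smooth $\theta:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

**Opening the channels.** Let $\kappa(t)\doteq e^t/(1+e^t)^2$ and $\kappa_\eta\doteq\eta^{-1}\kappa(\cdot/\eta)$. Let $\psi_k$ be the convolution of $\kappa_\eta$ with the sawtooth $t\mapsto\frac12-\{t/h_k\}$. Then $|\psi_k|\le\frac12$, $\psi_k$ vanishes on $h_k\mathbb Z$, and
$$\psi_k'(t)=\sum_{c\in h_k\mathbb Z}\kappa_\eta(t-c)-h_k^{-1}.$$

**Grading towards hyperplanes.** Let $\nu$ index the affine forms $t_\nu(x)=\alpha\cdot x$, for $\alpha\in\mathcal A$, and $t_\nu(x)=x_i+s_i$, for $1\le i\le d$. Write $\alpha_\nu\doteq\nabla t_\nu$. Put $k_\nu\doteq1$ if $\alpha_\nu$ is a coordinate vector, and $k_\nu\doteq k_0+2$ otherwise. Define
$$\varrho^k(t,\omega)\doteq\big(h_k^2\sin^2(\pi t/h_k)+\omega^2\big)^{-1/2},\qquad\omega_k(\lambda)\doteq h_k(\eta/h_k)^{\theta(\lambda-k+2)},$$
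$$\varrho_\nu(t,\lambda)\doteq\sum_{k\ge k_\nu}\big[\varrho^k(t,\omega_k(\lambda))-\varrho^k(t,h_k)\big],\qquad\phi_\nu(t,\lambda)\doteq\int_0^t\big(\varrho_\nu(t',\lambda)-\bar\varrho_\nu(\lambda)\big)\,dt',$$
where $\bar\varrho_\nu$ is the mean of $\varrho_\nu$ over a period. All terms of $\varrho_\nu$ are nonnegative. Those with $k\ge\lambda+2$ vanish, and those with $k\le\lambda+1$ have $\omega_k=\eta$.

With $h=h(x)$ and $\lambda=\lambda(x)$, the unfolding is
$$F(x)\doteq\frac{x+s}4+\sum_{i=1}^d\sum_{k\ge1}\theta(\lambda-k+1)\,\ell_k\,\psi_k(x_i+s_i)\,e_i+\frac hR\Big(\sum_\nu\phi_\nu(t_\nu(x),\lambda)\,\alpha_\nu-\boldsymbol c\Big),\tag{4}$$
where $\boldsymbol c$ is the value of the last sum at the corner $x=-s$.

### 3.4. Compression and placement of the nodes

Let $\delta\doteq\eta^{1/3}$. Define $P(x)\doteq(P_1(x_1),\dots,P_1(x_d))$ by
$$P_1(0)=0,\qquad P_1'(t)=\delta^{\,\theta(-t/\eta)+\theta((t-1)/\eta)}.$$
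Then $P$ is the identity on $\overline\Omega$. The box $\Omega'\doteq P(D)$ contains $\overline\Omega$ in its interior and lies in $[-3\delta,1+3\delta]^d$.

> **Algorithm 1.** Relocation of the nodes, given $\mathcal T$, $n$ and $\eta$.
>
> 1. Build the size function $h$.
> 2. Choose a shift $s$ with $\mu([0,1]^d)\lesssim N^{1/d}$.
> 3. Form $X\doteq(H\circ F)^{-1}$ and $\Phi\doteq P\circ X:[0,1]^d\to\Omega'$.
> 4. Let $\Phi_n$ be the piecewise affine interpolant of $\Phi$ on $\mathcal G_n$.
> 5. Return $\Psi\doteq\mathsf L^{-1}\circ\Phi_n$, where $\mathsf L:\overline\Omega\to\Omega'$ is affine and face-preserving.

## 4. Convergence analysis

Lemmas 3 and 4 describe $H$ and $F$ separately, and Lemma 5 combines them. Lemma 6 deduces that the mesh is valid, and Lemma 7 that it is accurate. The main results then follow.

### 4.1. Validity of the mesh

**Lemma 3 (Rearrangement).** *A shift as in Algorithm 1 exists. For this shift, $H$ is a face-preserving diffeomorphism of $[0,1]^d$. For each $y$, there are $\Lambda_1,\dots,\Lambda_d>0$ and $\vartheta\gtrsim N^{-1/d}$ such that, for all $\zeta\in\mathbb R^d$ and all $i$,*
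$$|DH(y)\zeta|\approx\max_l\Lambda_l|\zeta_l|,\tag{H1}$$
$$|D^2H(y)(\zeta,\zeta)|\lesssim\vartheta^{-1}|DH(y)\zeta|^2,\tag{H2}$$
$$\Lambda_i\tilde h(y)\lesssim\vartheta\lesssim\Lambda_i\big(\tilde h(y)+\operatorname{dist}(y_i,\mathsf C)\big).\tag{H3}$$

*Proof.* See Appendix A.3. ∎

To describe $F$, introduce the following functions of $x$:
$$\varpi_i\doteq\sum_{k\ge1}\theta(\lambda-k+1)\ell_k\sum_{c\in h_k\mathbb Z}\kappa_\eta(x_i+s_i-c),\qquad g_i\doteq h+\eta\varpi_i,$$
$$r_\nu\doteq\big(\varrho_\nu(t_\nu(x),\lambda)+h^{-1}\big)^{-1},\qquad\|\xi\|_x\doteq\max_\nu\frac{|\alpha_\nu\cdot\xi|}{r_\nu}.$$
The definitions give $\eta\lesssim r_\nu\le h$, hence $|\xi|\le\sqrt d\,h\|\xi\|_x$. They also give
$$r_\nu\lesssim\operatorname{dist}(t_\nu(x),h_k\mathbb Z)+\eta\qquad\text{if }k_\nu\le k\le\lambda+1.\tag{5}$$

**Lemma 4 (Unfolding).** *For a suitable $k_0=k_0(d)$, the map $F:D\to[0,1]^d$ is a face-preserving diffeomorphism. With $y=F(x)$ and $\zeta=DF(x)\xi$,*
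$$\tilde h(y)\approx h(x),\qquad\operatorname{dist}(y_i,\mathsf C)\lesssim g_i,\tag{F1}$$
$$\|\xi\|_x\lesssim\max_i|\zeta_i|/g_i,\tag{F2}$$
$$|D^2F_i(\xi,\xi)|+\varpi_i\xi_i^2/\eta\lesssim h\|\xi\|_x^2+\zeta_i^2/g_i,\tag{F3}$$
$$|DF-\operatorname{diag}(\varpi)|\lesssim h/\eta,\qquad\varpi_i\lesssim1/\eta.\tag{F4}$$

*Proof.* See Appendix A.4. ∎

Say that a hyperplane $\{\alpha\cdot x=c\}$, with $\alpha\in\mathcal A$, is *resolved* at $x$ if $c\in h_k\mathbb Z$ for some $k$ with $k_\nu\le k\le\lambda(x)+1$, where $\nu$ indexes the form $\alpha\cdot x$. Taking $k=1$ shows that the hyperplanes bounding $\Omega$ are resolved everywhere.

**Lemma 5 (Relative curvature).** *There is $S$ with $1\le S\lesssim N^{1/d}$ such that the following holds. Let $z\in[0,1]^d$, $|e|=1$, $x=X(z)$ and $\xi=DX(z)e$. Then*
$$|D\Phi(z)^{-1}D^2\Phi(z)(e,e)|\le S,\qquad|\xi|\le Sh(x),\qquad|D\Phi(z)^{-1}|\le\frac{M^{CL}}{\eta\delta}.$$
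*Moreover, $|\alpha\cdot\xi|\le S(|\alpha\cdot x-c|+\eta)$ for every hyperplane $\{\alpha\cdot x=c\}$ resolved at $x$.*

*Proof.* See Appendix A.5. ∎

The first bound is invariant under affine changes of the physical coordinates. It therefore prevents tangling however anisotropic the elements are.

**Lemma 6 (Validity).** *If $n\ge C(d)S$, then $\Phi_n$ is a face-preserving homeomorphism onto $\Omega'$. The simplices of $\Phi_n(\mathcal G_n)$ have inradius at least $M^{-CL}\eta\delta/n$.*

*Proof.* See Appendix A.6. ∎

### 4.2. Emulation of adaptive spaces

We have no angle condition on these simplices, so the usual interpolation estimates are unavailable. We therefore interpolate a piecewise polynomial rather than the solution. The error then vanishes except on the simplices that cross a facet of $\mathcal T$, and these are very thin in the direction normal to that facet.

**Lemma 7 (Interpolation).** *Let $n\ge C(d)S$. Extend $v\in V(\mathcal T)$ by zero, and let $Iv$ be its Lagrange interpolant of degree $p$ on $\Phi_n(\mathcal G_n)$. Then, with $C=C(d,p)$,*
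$$\|\nabla(v-Iv)\|_{L^2(\Omega')}\le M^{CL}\delta^{1/2}\|v\|_U.$$

*Proof.* See Appendix A.7. ∎

**Theorem 1 (Emulation).** *For every $b>0$ there is $C=C(d,p,b)$ with the following property. Let $\mathcal T$ be a bisection partition with $N$ elements and levels at most $m$, where $m\ge1$. If $n^d\ge2^{C\sqrt m}N$, then there is $\Psi\in\mathbb X_n(2^{-Cm}/n)$ such that*
$$\inf_{w\in V_\Psi}\|v-w\|_U\le2^{-bm}\|v\|_U\qquad\text{for all }v\in V(\mathcal T).$$

*Proof.* See Appendix A.8. ∎

### 4.3. Nonlinear approximation rates

Higher integrability of the gradient allows one to discard all levels beyond a multiple of $\log N$.

**Theorem 2 (Relocation matches refinement).** *Let $q>2$ and $b>0$. There is $C=C(d,p,q,b)$ such that, for all $u\in U\cap W^{1,q}(\Omega)$, $N\ge d!$ and $n^d\ge N\exp(C\sqrt{\log N})$,*
$$E_n^r(u)\le\inf_{\Psi\in\mathbb X_n(n^{-C})}\ \inf_{w\in V_\Psi}\|u-w\|_U\le C\,E_N^h(u)+CN^{-b}\|\nabla u\|_{L^q}.$$

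*Proof.* See Appendix A.9. ∎

**Corollary 1 (Nonlinear Céa lemma with the adaptive rate).** *Suppose that $u^\star\in W^{1,q}(\Omega)$ for some $q>2$, and that $E^h_N(u^\star)=O(N^{-s})$ for some $s>0$. There are $C$ and $C'$ such that, for all large $n$, the energy $\mathcal J$ attains its minimum over $\bigcup_{\Psi\in\mathbb X_n(n^{-C})}V_\Psi$, and every minimiser $u_n$ satisfies*
$$\|u^\star-u_n\|_a\le C'\,(n^d)^{-s}\exp\big(C'\sqrt{\log n}\big).$$

*Proof.* See Appendix A.10. ∎

In particular, the direct theorems for Besov classes in [6, 7] transfer to node relocation, with a subpolynomial loss, whenever the class embeds in some $W^{1,q}$ with $q>2$.

**Remark.** The proof of Theorem 2 applies to any bisection partition, and the resulting mesh depends on $u$ only through that partition. It can thus be applied to the output of a rate-optimal adaptive algorithm. An optimiser that starts from the Galerkin solution on this mesh and returns its best iterate, as Algorithm 1 of [1] does, retains the resulting error bound.

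### 4.4. Necessity of the hypotheses

**Proposition 1.** *Let $d=2$.*

1. *For every $s>0$, there is $u\in U$ with $E_N^h(u)=O(N^{-s})$ and $E_n^r(u)\ge c\,(n^2)^{-s/2}$ for all $n$, where $c>0$.*
2. *The factor $2^{C\sqrt m}$ in Theorem 1 cannot be replaced by a function that is $o(m)$.*

*Proof.* See Appendix A.11. ∎

## 5. Conclusion

On the cube, with homogeneous Dirichlet conditions, node relocation attains every algebraic rate that adaptive bisection attains, up to a subpolynomial factor. The only hypothesis is higher integrability of the gradient, which standard elliptic problems provide and which cannot be omitted. Thus $r$-adaptivity meets the approximability requirement of [1] even against the best adaptively refined meshes.

The result is asymptotic, and we have not optimised its constants. The exact overhead of emulation remains open: in two dimensions it lies between $cm$ and $2^{C\sqrt m}$. It also remains open whether a local optimiser can reach comparable meshes without being given an adaptive partition first.

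## Appendix A. Proofs

### A.1. Proof of Lemma 1

Let $\rho(x)$ be the distance in $\mathbb R^{d+1}$ from $(x,0)$ to $\bigcup_TT\times\{2^{-m_T}M^{-2}\}$. The regularised distance theorem [28, Chapter VI, Theorem 2] provides a smooth $\Delta$ with
$$\rho\le\Delta\le C\rho,\qquad|\nabla\Delta|\le C,\qquad|D^2\Delta|\le C/\rho.$$
Fix a smooth nondecreasing $\chi$ with $\chi(t)=t$ on $[0,\frac12]$ and $\chi=1$ on $[2,\infty)$. Put $h\doteq h_{k_0}\chi(4\Delta)$.

Outside $[-\frac12,\frac32]^d$ we have $\rho\ge\frac12$. On $T$ we have $\rho\le2^{-m_T}M^{-2}$, and everywhere $\rho\ge M^{-L-2}$. Also $|\nabla h|\le Ch_{k_0}$ and $|D^2h|\le C/h$. These facts give the pointwise assertions for $L_0$ large.

Finally,
$$h^{-d}\lesssim1+\sum_T\big(2^{-m_T}+\operatorname{dist}(x,T)\big)^{-d},$$
and each summand has integral at most $C(1+m)\lesssim1$ over $[-2,3]^d$. ∎

### A.2. Proof of Lemma 2

Let $u_Q\doteq\max(t_Q,M^{-1})$, so that $\sum u_Q^j\le2$. Choose a power of two $a_Q\in(u_Q/4,u_Q/2]$. Then $\sum a_Q^j\le1$. Dyadic cubes of sides $a_Q$ can therefore be packed in $[0,1]^j$ by placing them in decreasing order of size. If $j=1$, we instead place intervals of these lengths consecutively, in the order of the $Q$.

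The target of $Q$ is the middle half of its packed cube. Both the sources and the targets are thus middle halves of *containers* with disjoint interiors and sides at least $1/(4M)$.

If $j=1$, mollify an increasing piecewise affine map that is the identity near the endpoints and is the required affine map near each $Q$. Interpolate linearly with the identity to obtain $b^t$. All lengths involved can be taken $\gtrsim1$, which gives the bounds.

If $j\ge2$, we use *moves* of the form
$$y_i\mapsto y_i+t\,\chi(y')\,(\varphi(y_i)-y_i).$$
Here $y'$ denotes the other coordinates, $\chi$ is a cutoff with values in $[0,1]$, and $\varphi$ is an increasing one-dimensional map as above. Every move is a diffeomorphism. Inside a given supporting box, a move can replace the $i$-th side of a smaller box affinely by any other interval. It satisfies the required bounds if all sides and margins are $\gtrsim1$. Moves whose supporting boxes have disjoint interiors can be made simultaneously, in one *round*.

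Let $\varepsilon\doteq M^{-j-1}/64$. Choose a cube of side $\varepsilon$ in each source, so that the projections of these small cubes on every axis are $\varepsilon$-separated. Do the same in the targets. This is possible because each side of a source or target contains at least $M^j$ intervals of the grid $2\varepsilon\mathbb Z$. Now proceed in three stages.

1. In $j$ rounds within the source containers, shrink each source onto its small cube.
2. For $i=1,\dots,j$, translate every small cube in direction $i$ to its final $i$-th coordinate. Support the move in the tube over the $\varepsilon/2$-neighbourhood of the projection of the cube along $e_i$. These tubes have disjoint interiors, since the projections on any other axis are separated.
3. In $j$ rounds within the target containers, expand the small cubes onto the targets.

Let $b^t$ be the composition of these $3j$ rounds, all with the same parameter $t$. On $Q$, the map $b^1$ is affine with a positive diagonal matrix and sends a cube to a cube. It is therefore a dilation followed by a translation. ∎

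### A.3. Proof of Lemma 3

**Step 1: choice of the shift.** Hölder's inequality in (3) gives, for active $\sigma$,
$$\mu(\sigma)^d\le M^{d-|J(\sigma)|}\sum_{\tau\text{ child}}\mu(\tau)^d.$$
Iterate this from the active root $\sigma_0=[0,1]^d$. We obtain a sum over chains $\sigma_0,\dots,\sigma_k$ of successive children in which only $\sigma_k$ is inactive. For $i\notin J(\sigma_k)$, let $l_i\in\{1,\dots,k\}$ be the first level at which the $i$-th factor of the chain is a gap. Then
$$\mu(\sigma_0)^d\le\sum_{\text{chains}}\ \prod_{i\notin J(\sigma_k)}M^{k-l_i}.$$
For these $i$, the $i$-th coordinate of the face $\Theta(\sigma_k)$ belongs to $h_{l_i}\mathbb Z$. At most $2^d$ chains share the same $\sigma_k$ and the same $l_i$, since at most two intervals of level $l_i-1$ meet a given gap of level $l_i$.

Define
$$u_k(t)\doteq\sum_{l=1}^kM^{k-l}\,\mathbf 1\{\operatorname{dist}(t,h_l\mathbb Z)\le h_k\}.$$
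This function is at least $1$, has period $1$, and has mean at most $2k$. Let $Q\subset[0,4]^d$ be a level-$k$ grid cube having $\Theta(\sigma_k)$ as a face. For any $x\in Q-s$, the chains ending at $\sigma_k$ contribute at most $2^d\prod_iu_k(x_i+s_i)$.

Since $\sigma_{k-1}$ is active, $Q-s$ lies in
$$Y_k\doteq\{x\in[-2,3]^d:h(x)\le3h_{k-1}\},$$
a set independent of $s$. Each cube has $3^d$ faces, so
$$\mu(\sigma_0)^d\le6^d\sum_{k=1}^{2L}h_k^{-d}\int_{Y_k}\prod_iu_k(x_i+s_i)\,dx .$$
The mean of the right-hand side over $s\in[1,2]^d$ is
$$\lesssim\sum_kh_k^{-d}|Y_k|\lesssim\int_{[-2,3]^d}h^{-d}\lesssim N.$$
A suitable shift therefore exists.

**Step 2: structure of $A_k$.** The map $A_k$ changes a coordinate only within a level-$k$ interval. Hence it preserves every cell of level at most $k$. It is face-preserving, because $0$ and $1$ lie in gaps when $k\ge1$, and $A_0$ is the identity near the boundary. It is a composition of fewer than $2^d$ groups of maps with disjoint supports, so
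$$|DA_k|+|(DA_k)^{-1}|\lesssim1,\qquad|D^2A_k|\lesssim\ell_k^{-1}.$$

Let $\sigma$ be a level-$k$ cell and $J=J(\sigma)$. A map $B_\tau$ of level $k$ can move a point of $\sigma$ only if $\tau$ is obtained from $\sigma$ by replacing some interval factors, possibly none, by adjacent gaps. This has three consequences.

- **(a)** On $\sigma$, the map $A_k$ is the product of a map of $y_J$ and the identity in $y_{J^c}$. Indeed, the relevant cutoffs in the variables $y_{J^c}$ equal $1$.
- **(b)** If $\sigma$ is inactive, then $A_k$ is the identity on $\sigma$. Indeed, each such $\tau$ has $J(\tau)\subset J$ and $\Theta(\tau)\subset\Theta(\sigma)$, so it is inactive.
- **(c)** If $\sigma$ is active, then on its intersection with a full child, $A_k$ acts on $y_J$ as $b_\sigma^1$. Indeed, the maps with $J(\tau)\subsetneq J$ are applied first, and their cutoffs vanish there.

All these sets are boxes with nonempty interior. The descriptions therefore determine the derivatives of $A_k$ at their boundary points as well.

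**Step 3: first derivative.** Fix $y$. Let $\sigma_k$ be the level-$k$ cell containing it, let $J_k\doteq J(\sigma_k)$, and let $k^*\ge1$ be the first level at which $\sigma_k$ is inactive. In the composition defining $H(y)$, the map $A_k$ is evaluated at a point of $\sigma_k\cap\sigma_{k+1}$. Let $D_k$ be its derivative there. By (b), the levels $k\ge k^*$ play no role.

Call $k<k^*$ *regular* if $J_{k+1}=J_k$, and *exceptional* otherwise. There are at most $d$ exceptional levels, and we set $\beta_k\doteq1$ for them.

At a regular level, (c) shows that $D^2A_k=0$ at the point in question. The matrix $D_k$ multiplies the coordinates in $J_k$ by a number $\beta_k$ and fixes the others. By Lemma 2,
$$\frac14\le\beta_k\le M,\qquad\frac{\beta_k}{2M}\ge\frac{\mu(\sigma_{k+1})}{8\mu(\sigma_k)}.$$
By (a), and since the sets $J_k$ decrease, a regular $D_k$ commutes with every $D_l$ with $l>k$.

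Let $\Pi_k\doteq\beta_0\cdots\beta_{k-1}$, and let $k_i$ be the number of levels $k<k^*$ with $i\in J_k$. Moving the regular factors to the right gives, for $k\le k^*$,
$$D_0\cdots D_{k-1}=G_k\operatorname{diag}\big(\Pi_{\min(k,k_i)}\big),\qquad|G_k|+|G_k^{-1}|\lesssim1,\tag{6}$$
because $G_k$ is a product of at most $d$ exceptional factors. This proves (H1) with $\Lambda_i\doteq\Pi_{k_i}$.

Set $\vartheta\doteq\Pi_{k^*}\ell_{k^*}=\prod_{k<k^*}\beta_k/(2M)$. Since $\mu(\sigma_{k+1})\le\mu(\sigma_k)$ and $\mu(\sigma_{k^*})=1$, telescoping yields
$$\vartheta\ge8^{-2L}(2M)^{-d}\mu(\sigma_0)^{-1}\gtrsim N^{-1/d}.$$
The sequence $\Pi_k\ell_k$ decreases, so $\Pi_k\ell_k\ge\vartheta$ for $k\le k^*$.

**Step 4: second derivative.** Let $\zeta^k\doteq D_{k+1}\cdots D_{k^*-1}\zeta$. The chain rule gives
$$D^2H(\zeta,\zeta)=\sum_{k\text{ exceptional}}D_0\cdots D_{k-1}\,D^2A_k(\zeta^k,\zeta^k).$$
By (a) and (6), the $k$-th term is $\lesssim\Pi_k\ell_k^{-1}|\zeta^k_{J_k}|^2$, whereas $|DH\zeta|\gtrsim\Pi_k|\zeta^k_{J_k}|$. Since $\Pi_k\ell_k\ge\vartheta$, this proves (H2).

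**Step 5: proof of (H3).** We have $\Lambda_i\le4^{2L}\Pi_{k^*}$ and $\tilde h(y)\le2h_{k^*-1}\lesssim\ell_{k^*}$. This gives the first inequality.

For the second, start from $\vartheta\le\Lambda_i\ell_{k_i}$. If $i\in J_{k_i}$, then $k_i=k^*$, and inactivity gives $\tilde h(y)\ge h_{k_i}\ge\ell_{k_i}$. Otherwise $y_i$ lies in a gap of level $k_i$, and $\operatorname{dist}(y_i,\mathsf C)\ge\ell_{k_i+1}/2\gtrsim\ell_{k_i}$. ∎

### A.4. Proof of Lemma 4

We use the following case of the Stewart–Todd bound. Let $\alpha_j\in\mathbb Z^d$ have length at most $\sqrt2$, let $w_j\ge0$, and suppose that $W=\sum_jw_j\alpha_j\alpha_j^{\top}$ is invertible. Then
$$w_j|\alpha_j\cdot\xi|\le C(d)\,|W\xi|\qquad\text{for all }j\text{ and }\xi.\tag{7}$$

We recall the determinantal proof, in the spirit of [29]. For $\zeta=W\xi$,
$$\det(W+t\,w_j\zeta\alpha_j^\top)=(1+t\,w_j\,\alpha_j\cdot\xi)\det W.$$
By the Cauchy–Binet formula, $\det W=\sum_Iw_I(\det\alpha_I)^2$, where $I$ runs over sets of $d$ indices and $w_I=\prod_{l\in I}w_l$. The same formula shows that the coefficient of $t$ on the left is $\sum_{I\ni j}w_I\det\alpha_I\det\alpha_I'$, where $\alpha'_I$ has $\zeta$ in place of $\alpha_j$. Nonzero integer determinants have modulus at least one, and (7) follows.

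**Step 1: the profiles.** The nonzero terms of $\varrho_\nu$ have $k\le2L$ and $h_k\ge h/M^2$. For these terms, $\varrho^k(t,\omega_k)\le\varrho_\nu+h_k^{-1}\lesssim r_\nu^{-1}$. Direct computation gives
$$|\partial_t\varrho^k|\le\pi(\varrho^k)^2,\qquad|(\omega\partial_\omega)^l\varrho^k|\le C\varrho^k\quad(l\le2),\qquad\int_0^{h_k}\varrho^k(t,\omega_k)\,dt\le CM.$$
The first two derivatives of $\log\omega_k$ in $\lambda$ are bounded by $CM$. The contribution of each term to $\phi_\nu$ is $h_k$-periodic. It follows that
$$\bar\varrho_\nu\lesssim h^{-1},\qquad|\partial_t^j\partial_\lambda^l\phi_\nu|\lesssim r_\nu^{-j}\quad(j+l\le2).\tag{8}$$
The exponents implicit in (8) do not depend on $k_0$.

**Step 2: invertibility.** Differentiating (4) gives $DF=W+Z$, where
$$W=w_0\,\mathrm{Id}+\operatorname{diag}(\varpi)+\frac hR\sum_\nu\varrho_\nu\,\alpha_\nu\alpha_\nu^\top,\qquad w_0=\frac14\Big(1-\sum_{k\ge1}\theta(\lambda-k+1)2^{-k}\Big)\ge\frac1{4M^2}.$$
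The matrix $Z$ collects the terms containing $\nabla h$, $\nabla\lambda$ or $\bar\varrho_\nu$.

The cutoff $\theta(\lambda-k+1)$ has nonzero derivatives only if $k-1<\lambda<k$, and then $\ell_k\le h$. Together with (8), this gives $|Z|\le M^{C_1}/R$. It also bounds the last term of (4) by $M^{C_1}h/R$. Here $C_1$ is independent of $k_0$. We now fix $k_0$ so that $R\ge M^{C_1+3}$. Then $|Z|\le w_0/2$, and
$$\xi\cdot DF\xi\ge\frac{|\xi|^2}{8M^2}.\tag{9}$$
As $D$ is convex, $F$ is a diffeomorphism onto its image.

Near $\partial D$, the function $h$ is constant, $\lambda=k_0$, and the terms with $k_\nu=k_0+2$ vanish. There, $F_i$ is an increasing function of $x_i$ alone. By periodicity and the choice of $\boldsymbol c$, it equals $0$ at $-s_i$ and $1$ at $4-s_i$. Hence $F$ maps each facet of $D$ onto the corresponding facet of $[0,1]^d$, and so $F(D)=[0,1]^d$.

The formula for $DF$ also gives (F4), as well as
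$$|(DF-\operatorname{diag}(\varpi))\xi|\lesssim h\|\xi\|_x.\tag{10}$$

**Step 3: proof of (F1).** Let $k=\lfloor\lambda\rfloor$ and $t=x_i+s_i$. Consider the increasing function
$$\gamma_k(t)\doteq\frac t4+\sum_{l=1}^k\ell_l\Big(\frac12-\{t/h_l\}\Big).$$
By induction on $k$, it maps each open interval of the grid $h_k\mathbb Z$ in $[0,4]$ affinely onto the interior of the corresponding level-$k$ interval. Let $\tilde\gamma_k\doteq\kappa_\eta*\gamma_k$. Our choice of $R$ gives
$$|y_i-\tilde\gamma_k(t)|\le\ell_{k+1}/2+h/M^3\le\ell_k.$$

The distribution function of $\kappa$ differs from the Heaviside function by at most $2\kappa$. Thus, off the grid,
$$|\tilde\gamma_k(t)-\gamma_k(t)|\le2\eta\sum_{l=1}^k\ell_l\sum_{c\in h_l\mathbb Z}\kappa_\eta(t-c).\tag{11}$$
The right-hand side is at most $2\eta\varpi_i$. Every level-$k$ interval meets $\mathsf C$, so $\operatorname{dist}(y_i,\mathsf C)\le2\ell_k+2\eta\varpi_i\lesssim g_i$. At grid points, the same conclusion follows from one-sided limits.

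At the midpoint of a grid interval, the right-hand side of (11) is at most $Ce^{-h_k/(2\eta)}\le\ell_k/2$. Hence $\tilde\gamma_k$ maps that midpoint into the corresponding level-$k$ interval. By monotonicity, $|\Theta(\tilde\gamma_k(t))-t|\le2h_k$, and so $|\Theta(y_i)-t|\le4h_k\le4Mh$. Since $|\nabla h|\le R^{-1}\le M^{-3}$, we obtain $|\tilde h(y)-h(x)|\le h(x)/2$.

**Step 4: proof of (F2).** Assume that $|\zeta_i|\le g_i$ for all $i$. Set $\xi'_i\doteq\eta\zeta_i/g_i$ and $\xi''\doteq\xi-\xi'$. Then $|\xi'_i|\le\eta$, so $\|\xi'\|_x\lesssim1$. Moreover, $|\zeta_i-\varpi_i\xi_i'|\le h$.

By (10), $|DF\xi''|\lesssim h$. By (9), $|\xi''|\lesssim h$, and therefore $|W\xi''|\lesssim h$. Now (7) gives $(h/R)\varrho_\nu|\alpha_\nu\cdot\xi''|\lesssim h$ for every $\nu$. Since $R\lesssim1$ and $r_\nu^{-1}=\varrho_\nu+h^{-1}$, we conclude that $\|\xi''\|_x\lesssim1$.

**Step 5: proof of (F3).** By (8) and the bounds on $h$ and $\lambda$, the last term of (4) has second derivative $\lesssim h\|\xi\|_x^2$ along $\xi$.

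Let $r$ be the radius $r_\nu$ of the form $x_i+s_i$. If $\theta(\lambda-k+1)$ has a nonzero derivative, then $\ell_k\le h$, and (5) gives $|\psi_k'|\lesssim1/r$. The terms in which this cutoff is differentiated are therefore also $\lesssim h\|\xi\|_x^2$. Since $|\kappa'|\le\kappa$, the remaining terms of $D^2F_i(\xi,\xi)$ are bounded by $\varpi_i\xi_i^2/\eta$. It remains to estimate this quantity.

If $\eta\varpi_i\ge h$, then (10) gives
$$\frac{\varpi_i\xi_i^2}\eta=\frac{(\varpi_i\xi_i)^2}{\eta\varpi_i}\lesssim\frac{\zeta_i^2+h^2\|\xi\|_x^2}{\eta\varpi_i}\lesssim\frac{\zeta_i^2}{g_i}+h\|\xi\|_x^2.$$

If $\eta\varpi_i<h$, let $\tau\doteq\operatorname{dist}(x_i+s_i,h_{\lceil\lambda\rceil}\mathbb Z)/\eta$. Then $\eta\varpi_i\le\min(h,Ce^{-\tau})$, and $r\lesssim\eta(1+\tau)$ by (5). Thus
$$\frac{\varpi_i\xi_i^2}\eta\lesssim\min(h,Ce^{-\tau})(1+\tau)^2\|\xi\|_x^2\lesssim h\big(1+\log(1/h)\big)^2\|\xi\|_x^2\lesssim h\|\xi\|_x^2.\qquad∎$$

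### A.5. Proof of Lemma 5

Let $y=F(x)$ and $\zeta=DF(x)\xi$, so that $DH(y)\zeta=e$. By (H1), (H3) and (F1),
$$|\zeta_i|\lesssim\Lambda_i^{-1},\qquad\Lambda_ih\lesssim\vartheta\lesssim\Lambda_ig_i.$$
Then (F2) gives $\|\xi\|_x\lesssim\vartheta^{-1}\lesssim N^{1/d}$. Together with (5), this proves the bounds on $|\xi|$ and $|\alpha\cdot\xi|$.

The bound on $D\Phi^{-1}=DH\,DF\,(DP)^{-1}$ follows from $|DH|\le M^{CL}$, (F4) and $P_1'\ge\delta$.

The chain rule gives
$$D\Phi^{-1}D^2\Phi(e,e)=DH\big[DF\,\boldsymbol v-D^2F(\xi,\xi)\big]-D^2H(\zeta,\zeta),\qquad\boldsymbol v_i\doteq\frac{P_1''(x_i)}{P_1'(x_i)}\,\xi_i^2.$$
We have $|\boldsymbol v_i|\lesssim\xi_i^2/\eta$. Moreover, $\boldsymbol v_i$ vanishes unless $x_i$ is within $\eta$ of $\{0,1\}$, in which case $|\xi_i|\lesssim\eta\|\xi\|_x$ by (5). Thus $|\boldsymbol v|\lesssim\eta\|\xi\|_x^2$.

By (F4) and (F3), the $i$-th component of the bracket is $\lesssim h\|\xi\|_x^2+\zeta_i^2/g_i$. Using (H1) and (H2), we find
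$$|D\Phi^{-1}D^2\Phi(e,e)|\lesssim\max_i\Big(\frac{\Lambda_ih}{\vartheta^2}+\frac1{\Lambda_ig_i}\Big)+\frac1\vartheta\lesssim\frac1\vartheta\lesssim N^{1/d}.\qquad∎$$

### A.6. Proof of Lemma 6

Polarisation and Grönwall's inequality along a segment give
$$|D\Phi(z_0)^{-1}D\Phi(z)-\mathrm{Id}|\le e^{S|z-z_0|}-1.$$
On a simplex of $\mathcal G_n$, the $i$-th column of $D\Phi_n$ is the mean of $\partial_i\Phi$ over the edge parallel to $e_i$. If $n\ge C(d)S$, it follows that
$$|D\Phi(z_0)^{-1}D\Phi_n-\mathrm{Id}|\le\tfrac12$$
almost everywhere on the convex set $B(z_0,1/n)\cap[0,1]^d$. Hence $\Phi_n$ is locally injective, and $|(D\Phi_n)^{-1}|\le2\max|D\Phi^{-1}|$. The bound on the inradii follows from Lemma 5.

A point is mapped by $\Phi_n$ into a facet of $\Omega'$ if and only if all vertices of the smallest simplex of the complex containing it are. Since $\Phi$ is face-preserving, this happens exactly when the point lies in the corresponding facet of the cube.

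Thus $\Phi_n$ maps each relatively open face, including the interior, properly into the corresponding open face. By invariance of domain, each of these maps is a proper local homeomorphism, hence a covering. Open faces are connected and simply connected, so each covering is bijective. A continuous bijection between compact boxes is a homeomorphism. ∎

### A.7. Proof of Lemma 7

Normalise $\|v\|_U=1$. Each element of $\mathcal T$ contains a ball of radius $cM^{-L}$. Hence $N$ and $S$ are at most $M^{CL}$. By the Poincaré inequality and equivalence of norms on polynomials, the same bound holds for the $C^2([-2,3]^d)$ norm of each polynomial piece of $v$.

Put $\varepsilon\doteq S\eta/n\le\eta$. Fix a simplex of $\mathcal G_n$. Let $\tilde K$ be its curved image under $X$, with vertices $x^0,\dots,x^d$. The corresponding mesh element is $K=\operatorname{conv}\{P(x^j)\}$.

**Step 1: two consequences of Lemma 5.** Since $h$ is $1$-Lipschitz, $\log(h\circ X)$ is $S$-Lipschitz. For $n\ge C(d)S$, this gives
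$$\operatorname{diam}\tilde K\le h(x)/4\qquad\text{for all }x\in\tilde K.$$

Next, let $Y=\{\alpha\cdot x=c\}$ be resolved throughout $\tilde K$. Then
$$\operatorname{dist}(\tilde K,Y)\le C\varepsilon\quad\Longrightarrow\quad\sup_{\tilde K}\operatorname{dist}(\cdot,Y)\le C'\varepsilon.\tag{12}$$
Indeed, $\log(|\alpha\cdot X-c|+\eta)$ is $S$-Lipschitz on the reference simplex, so $|\alpha\cdot X-c|\le C''\eta$ there. By Lemma 5 again, the oscillation of $\alpha\cdot X$ is at most a constant times $S\eta/n$.

**Step 2: elements that cross a facet are thin.** If the interior of $K$ meets no facet of $\mathcal T$, then $v$ is a polynomial on $K$, and $Iv=v$ there. Suppose from now on that it meets one.

The interior of $K$ then meets $\overline\Omega$. For each hyperplane bounding $\Omega$, some vertex $x^j$ therefore lies strictly on the inner side. If another vertex lies on the outer side, the connected set $\tilde K$ meets that hyperplane, and (12) applies. Since $P_1$ is the identity on $[0,1]$ and $0<P_1'\le1$, we obtain
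$$|P(x^j)-x^j|\le C\varepsilon\qquad\text{for all }j.$$

Let $x^*$ be an interior point of $K$ on a facet of $T\in\mathcal T$, and let $Y$ be the hyperplane of this facet. Then $x^*$ is within $C\varepsilon$ of $\operatorname{conv}\{x^j\}$. By Step 1 and (2), every $x\in\tilde K$ satisfies $|x-x^*|\le h(x)/2$. Consequently,
$$h(x)\le2h(x^*)\le h_{k_0+1}2^{-m_T}.$$
The level $k=\lfloor\lambda(x)\rfloor+1$ thus satisfies $k\ge k_0+2$ and $h_k\le2^{-m_T}$. Both $h_k$ and $2^{-m_T}$ are powers of two, so (1) shows that $Y$ is resolved at $x$.

By connectedness, $\alpha\cdot x$ takes on $\tilde K$ every value that it takes on $\operatorname{conv}\{x^j\}$. Hence $\operatorname{dist}(\tilde K,Y)\le C\varepsilon$. By (12), all of $K$ lies within $C\varepsilon$ of $Y$.

**Step 3: the error.** Two polynomial pieces of $v$, including the exterior piece $0$, that meet along a relatively open part of such a hyperplane $Y$ agree on $Y$. By Step 2, they differ by at most $M^{CL}\varepsilon$ on $K$.

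A generic segment in the interior of $K$ passes from one piece to another at most $2N$ times, always in this manner. Some polynomial piece $v_K$ therefore satisfies $\|v-v_K\|_{L^\infty(K)}\le M^{CL}\varepsilon$.

Lagrange interpolation reproduces $v_K$, and the gradients of the nodal basis functions are bounded by $C$ divided by the inradius. Lemma 6 gives
$$\|\nabla(v-Iv)\|_{L^\infty(K)}\le M^{CL}\Big(1+\frac{\varepsilon n}{\eta\delta}\Big)\le\frac{M^{C'L}}\delta.$$
All elements of this kind lie within $C\eta$ of at most $(d+1)N$ hyperplanes, so their total volume is at most $M^{CL}\eta$. The squared error is thus at most $M^{CL}\eta/\delta^2=M^{CL}\delta$. ∎

### A.8. Proof of Theorem 1

Let $n\ge C(d)S$, and let $\Psi$ be the output of Algorithm 1. By Lemma 6, $\Psi\in\mathbb X_n$. Since $Iv$ vanishes on $\partial\Omega'$, the function $w\doteq(Iv)\circ\mathsf L$ belongs to $V_\Psi$.

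Normalise $\|v\|_U=1$. The map $\mathsf L$ is within $C\delta$ of the identity in $C^1$. At distance more than $C\delta$ from the facets of $\mathcal T$, we therefore have $|\nabla(v\circ\mathsf L-v)|\le M^{CL}\delta$. The remaining set has volume at most $M^{CL}\delta$, and there the same quantity is at most $M^{CL}$. With Lemma 7, this gives
$$\|v-w\|_U\le M^{C_2L}\eta^{1/6},$$
where $C_2=C_2(d,p)$ is independent of $\eta$.

Take $\eta=M^{-BL}$ with $B=\max(4,6(C_2+b))$, and enlarge $L_0$ so that (2) holds. The error is then at most $M^{-bL}\le2^{-bm}$.

Finally, $L\le(L_0+1)\sqrt m$. Thus $n\ge C(d)S$ follows from $n^d\ge2^{C\sqrt m}N$ for a suitable $C$, and the inradii are at least $2^{-Cm}/n$. ∎

### A.9. Proof of Theorem 2

Let $\mathcal T$ have at most $N$ elements, and let $v$ be the orthogonal projection of $u$ onto $V(\mathcal T)$ in $U$. Choose an integer $1\le m\le C\log N$ such that
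$$2^{-m}\le N^{-b},\qquad(N2^{-dm})^{1/2-1/q}\le N^{-b}.$$

Call an element of $\mathcal T$ *coarse* if its level is at most $m$. Let $\mathcal T'$ consist of the coarse elements and of those simplices of $\mathcal T_m$ that $\mathcal T$ strictly subdivides. This is a bisection partition with at most $N$ elements and levels at most $m$. The union $O$ of its simplices of the second kind has volume at most $N2^{-dm}$.

Let $v'\in V(\mathcal T_m)$ be the Scott–Zhang interpolant of $v$ preserving the zero boundary values [30]. Whenever an interior Lagrange node belongs to a closed coarse element, choose its averaging simplex inside such an element. Since $v$ is continuous, $v'=v$ on all coarse elements. Hence $v'\in V(\mathcal T')$.

Local stability of the interpolant gives $\|v'\|_U\le C\|u\|_U$ and $\|\nabla v'\|_{L^2(O)}\le C\|\nabla v\|_{L^2(O^+)}$. Here $O^+$ is the union of the simplices of $\mathcal T_m$ that touch $O$, so $|O^+|\le CN2^{-dm}$. By Hölder's inequality,
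$$\|u-v'\|_U\le C\|u-v\|_U+C\|\nabla u\|_{L^2(O^+)}\le C\|u-v\|_U+CN^{-b}\|\nabla u\|_{L^q}.$$

Apply Theorem 1 to $\mathcal T'$ with accuracy exponent $1$. Its hypothesis holds when $n^d\ge N\exp(C\sqrt{\log N})$. It provides $w\in V_\Psi$ with $\|v'-w\|_U\le CN^{-b}\|u\|_U$, on a mesh with inradii at least $2^{-Cm}/n\ge n^{-C'}$. Taking $\mathcal T$ optimal completes the proof. ∎

### A.10. Proof of Corollary 1

For fixed $n$ and $\varepsilon>0$, the maps in $\mathbb X_n(\varepsilon)$ are uniformly bi-Lipschitz, and this set is compact. The nodal basis functions of $V_\Psi$ are linearly independent. They depend continuously on $\Psi$ in $U$, since their gradients are uniformly bounded and converge almost everywhere when the nodes converge. Hence $\Psi\mapsto\min_{V_\Psi}\mathcal J$ is continuous, and minimisers exist whenever $\mathbb X_n(\varepsilon)$ is nonempty.

An energy minimiser is a best approximation of $u^\star$ in $\|\cdot\|_a$, a norm equivalent to $\|\cdot\|_U$. Apply Theorem 2 with $b=s$ and $N=\lfloor n^d\exp(-C\sqrt{d\log n})\rfloor$. ∎

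### A.11. Proof of Proposition 1

Let $x_0$ be the centre of the square, $\rho(x)\doteq\|x-x_0\|_\infty$ and $a_j\doteq j^{-s-1/2}$. Let $u$ be the function of $\rho$ that vanishes at $\rho=\frac12$, equals $(-1)^ja_j$ at $\rho=2^{-j}$ for $j\ge2$, and is affine in between. Its squared energy on the ring $\{2^{-j-1}\le\rho\le2^{-j}\}$ is comparable to $a_j^2$, so $u\in U$.

**Upper bound for refinement.** Each ring consists of twelve dyadic squares, and $u$ is affine on the four triangles cut out by the diagonals of each square. Let $u_J$ equal $u$ for $\rho\ge2^{-J}$, extended continuously by a constant inside. Then $u_J\in V(\mathcal T)$ for a bisection partition with $O(J)$ elements and levels at most $J+2$. Moreover, $\|u-u_J\|_U\le CJ^{-s}$. Thus $E_N^h(u)=O(N^{-s})$.

**Lower bound for relocation.** Let $\Psi\in\mathbb X_n$ and $w\in V_\Psi$. Follow the image of a grid line from $\partial\Omega$ to a vertex of a triangle containing $x_0$, and then go straight to $x_0$. This path has at most $n+1$ segments, on each of which $w$ is a polynomial of degree at most $p$. Along the path, $w$ therefore has at most $p(n+1)$ intervals of monotonicity.

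There is $c_0\in(0,1)$ such that $(-1)^ju\ge a_j/2$ whenever $j\ge2$ and $2^{-j}\le\rho\le(1+c_0)2^{-j}$. For positive multiples $j$ of $4$, consider the disjoint rings
$$O_j\doteq\{2^{-j-2}<\rho<2^{-j+2}\}.$$
By Fubini's theorem and the Cauchy–Schwarz inequality, we can choose three level curves of $\rho$, in the above ranges for $j-1$, $j$ and $j+1$, and a radial segment joining them, such that the oscillation of $u-w$ on their union is at most $C\|\nabla(u-w)\|_{L^2(O_j)}$. The constant is independent of $j$ by scale invariance.

Suppose that this bound is less than $a_j/2$. Then $(-1)^jw$ is larger at every point of the middle curve than at every point of the other two. So $w$ is not monotone between the first visits of the path to the outer and inner curves.

These portions of the path are disjoint for different $j$. The supposition can therefore hold for at most $p(n+1)$ indices. For all the others, $\|\nabla(u-w)\|_{L^2(O_j)}\ge ca_j$. Since $a_j$ decreases,
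$$\|u-w\|_U^2\ge c\sum_{i>p(n+1)}a_{4i}^2\ge c\,n^{-2s}.$$
This proves the first assertion.

For the second, take $a_j=1$ and consider the truncated function $u_J$, for which $\|u_J\|_U^2\le CJ$. The same argument gives
$$\|u_J-w\|_U^2\ge c\big(J/4-2-p(n+1)\big).$$
For large $J$, the conclusion of Theorem 1 with $m=J+2$ thus forces $n\ge cJ$. Since $N=O(J)$, this means that $n^2\ge c\,mN$. ∎
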